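# Trained MLPs Are Optimal Memories: Gradient Descent Stores Facts at the Information-Theoretic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained language models hold a constant number of bits of factual knowledge per parameter. Existing theory for MLPs reaches this rate with hand-built weights and leaves open whether training reaches it. We prove that it does for gated MLPs trained on the softmax cross-entropy with spectral (Schatten-norm) weight decay. With $O(F\log F)$ parameters, every second-order stationary point stores all $F$ facts. Gradient descent on the three weight matrices therefore succeeds from almost every initialization, and perturbed gradient descent succeeds in polynomially many steps. Keys and values may have any geometry, provided each has a small independent random component, and anisotropy costs nothing in the rate. The weights can be reduced to $O(1)$ bits each on average, so the rate is optimal in bits. For sigmoid gates at Transformer widths, all three matrices decay toward zero. For other bounded gates and for wider MLPs, the gate matrix decays toward a random anchor. The guarantee extends to noisy attention queries and, under a penalty on activations, to SwiGLU and bilinear MLPs.

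## 1 Introduction

Language models keep much of their factual knowledge in MLP layers (Geva et al., 2021). The number of bits they retain grows linearly with their parameter count (Allen-Zhu and Li, 2024; Morris et al., 2025). Up to a constant, no storage scheme can do better.

Garcia et al. (2026) ask for a theory of this phenomenon that has the optimal rate, allows realistic embedding geometries, and works inside a Transformer. They give a closed-form Hebbian MLP that stores $F$ facts with $O(F\log F)$ parameters. Three gaps remain. (i) The weights are constructed, whereas the phenomenon concerns trained weights. (ii) For anisotropic embeddings the bound acquires geometric penalties, which can be polynomially large. (iii) Their bound uses $O(\log d)$ bits per weight, while the matching lower bound assumes $O(1)$.

The first gap is the central one. An MLP of optimal size has far fewer parameters than the $Fd$ coordinates of its target vectors, so interpolation arguments do not apply to it.

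We use a Hebbian memory as a *certificate*. If the network still makes errors, the certificate gives a random perturbation along which the objective curves downward. The perturbation gains about $\sqrt{md\log F/F}$ and costs about $\log F$, where $m$ is the width and $d$ the embedding dimension. The gain exceeds the cost once $md\gtrsim F\log F$.

- **Training reaches the optimal rate (Sections 3 and 4).** Every second-order stationary point stores every fact. The same holds at every local minimum of the plain cross-entropy under spectral-norm constraints.
- **Geometry and precision cost only constants (Section 4).** The result holds for arbitrary embeddings after a small random perturbation, and $O(F\log F)$ bits describe the trained weights.
- **Trained MLPs work inside Transformers (Section 5).** The result is unchanged when attention displaces queries by up to $c\sqrt{d/F}$.

To our knowledge, these are the first guarantees that cross-entropy training of all layers of an MLP stores a large-vocabulary fact set at the information-theoretic rate. They require the regularizers stated below. Ordinary weight decay remains open.

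## 2 Preliminaries

### 2.1 Facts and Embeddings

A *fact set* is a map $f:[F]\to[V]$ from keys $k_1,\dots,k_F\in\mathbb R^d$ to values $v_1,\dots,v_V\in\mathbb R^d$. We study the gated MLP
$$\mathrm{MLP}(q)=B\big((Aq)\odot\sigma(Gq)\big),\qquad A,G\in\mathbb R^{m\times d},\quad B\in\mathbb R^{d\times m}.$$
The rows of $A$ and $G$ are $a_r$ and $g_r$, and the columns of $B$ are $b_r$. For matrices, $\|\cdot\|$ is the operator norm. Throughout,
$$N=FVmd,\qquad L=\log N.$$

For $j\ne f(i)$, put $w_{ij}=v_{f(i)}-v_j$ and define the *margin* $\gamma_{ij}(q)=\langle w_{ij},\mathrm{MLP}(q)\rangle$. The MLP *stores* $f$ if every $\gamma_{ij}(k_i)$ is positive.

Fact $i$ is presented through a query $q$ drawn from a finitely supported distribution $\mathcal Q_i$. Let $\varepsilon_{\rm attn}$ be the largest possible value of $\|q-k_i\|$ over all facts. Queries are *clean* if $\varepsilon_{\rm attn}=0$.

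**Definition 2.1 (Smoothed embeddings).** Fix $\tau\in(0,1]$ and $a>1$. Let $d\le F$ and $F,V,m\le d^a$. An adversary chooses vectors $\bar k_i,\bar v_j$ in the unit ball, and a fact set that uses no value more than $F/d$ times. The embeddings $k_i,v_j$ are obtained by adding an independent $\mathcal N(0,\tau^2I/d)$ vector to each of $\bar k_i,\bar v_j$.

This is a smoothed analysis in the sense of Spielman and Teng (2004). It includes every bijective fact set. The adversary may create a common mean, clusters, heavy-tailed spectra, and any alignment between keys and values. In this model $L=\Theta(\log F)$. Constants $c,C>0$ may depend on $\sigma,\tau,a$, and $d$ is assumed large in terms of these.

### 2.2 Training Objective

Let $\pi_j(q)$ be the softmax of the logits $\langle v_j,\mathrm{MLP}(q)\rangle$. The cross-entropy and the *recall error* are
$$\mathcal L=-\sum_i\mathbb E_{q\sim\mathcal Q_i}\log\pi_{f(i)}(q),\qquad R=\sum_i\mathbb E_{q\sim\mathcal Q_i}\big(1-\pi_{f(i)}(q)\big).$$
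Both are sums over facts. With clean queries, $R\le1/N$ implies that every fact is stored with margin at least $\log(N-1)$.

Let $\Omega(X)=\operatorname{tr}[(X^\top X)^p]$. For an anchor $G_0$ and a radius $1\le\omega\le N$, the objective is
$$\Phi=\mathcal L+\lambda\Big[\Omega(A/\alpha)+\Omega(B^\top/\alpha)+\Omega\big((G-G_0)/\omega\big)\Big],\tag{1}$$
$$p=\lceil10L\rceil,\qquad\lambda=N^{-3},\qquad\alpha=(mL)^{1/4}.$$
The exponent $p=1$ would give ordinary weight decay. Our choice is a smooth form of a spectral-norm constraint, the kind of constraint that the Muon optimizer with weight decay imposes (Chen et al., 2025).

A point is *approximately second-order stationary* if $\|\nabla\Phi\|_2\le N^{-6}$ and $\nabla^2\Phi\succeq-N^{-6}I$. Every local minimum has this property.

Except in Section 4.3, $\sigma$ is real analytic, $|\sigma|,|\sigma'|\le1$, and $\sigma'',\sigma'''$ are bounded. Examples are the sigmoid of the original GLU (Dauphin et al., 2017), $\tanh$, and a rescaled SiLU with a smooth cap.

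### 2.3 Related Work

The closest works are the constructions of Nichani et al. (2024), Dugan et al. (2025) and Garcia et al. (2026). The first is optimal up to logarithmic factors for isotropic embeddings. The second handles generic keys, with a count of real parameters that depends on the value geometry. The third adds margin bounds and robustness to attention noise. None proves that training an MLP attains these rates.

For linear memories with isotropic embeddings, Barnfield et al. (2026) and Giorlandino et al. (2026) obtain sharp capacity thresholds. Vural et al. (2026) analyze the early phase of training a one-layer Transformer with random embeddings. Training guarantees at small network sizes (Ge et al., 2019; Fiat et al., 2019; Bombari et al., 2022) concern interpolation and need at least one parameter per scalar target.

Testing second-order stationarity with a random direction is an existing idea. Mei et al. (2017) use it for low-rank semidefinite programs, and Allen-Zhu et al. (2019) and Bai and Lee (2020) use it for wide networks. Perturbing orthogonally to the current factors comes from the analysis of the Burer–Monteiro (2003) method. Our contributions are a version for gated MLPs and the full softmax that loses no logarithmic factor, and a certificate that is insensitive to anisotropy.

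## 3 Certificates, Margins, and Training

We first give a deterministic condition under which training succeeds. A neuron applies the rank-one matrix $b_ra_r^\top$ to the query and multiplies the result by its gate. We relax this by letting neuron $r$ apply any matrix $Q_r$ of norm at most one.

**Definition 3.1 (Certified margin).** For a gate matrix $G$, let
$$\Gamma(G)=\inf_P\ \max_{\|Q_1\|,\dots,\|Q_m\|\le1}\ \min_{i,j,q}\ \frac1m\sum_{r,r'=1}^m\sigma(\langle g_r,q\rangle)\,P_{rr'}^2\,\langle w_{ij},Q_{r'}q\rangle.$$
Here $P$ ranges over orthogonal projectors on $\mathbb R^m$ of rank at least $m-2d$. The minimum is over $i\in[F]$, $j\neq f(i)$ and $q\in\operatorname{supp}\mathcal Q_i$.

For $P=I$, the inner problem is the convex maximum-margin problem of the relaxation. The projector accounts for the directions in hidden space that $A$ and $B$ already occupy.

> **Key Result: A certified margin rules out bad stationary points.**
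>
> **Theorem 3.2.** There are absolute constants $C_0,N_0$ such that the following holds. Let $N\ge N_0$, and let all queries and values have norm at most $3$. Suppose that
> $$m\,\Gamma(G)^2\ge C_0L\qquad\text{whenever }\|G-G_0\|\le3\omega.$$
> Then $R\le1/N$ and $\|A\|,\|B\|\le2\alpha$ at each of the following points:
>
> (a) any approximately second-order stationary point of $\Phi$, where in addition $\|G-G_0\|\le2\omega$;
>
> (b) any such point of $\Phi$ as a function of $(A,B)$, for a fixed $G$ with $\|G-G_0\|\le3\omega$;
>
> (c) any local minimum of $\mathcal L$ subject to $\|A\|,\|B\|\le\alpha$ and $\|G-G_0\|\le\omega$.

See Appendices A.1 and A.2 for the proof. The idea is to move $a_r$ by a Gaussian vector $x_r$ and $b_r$ by $Q_rx_r$. In expectation, this adds the certificate to the network at second order. It also adds noise to the logits, but the curvature of the cross-entropy is at most proportional to the error probability. Gain and cost are thus both proportional to $R$, so the argument applies even when a single fact is wrong.

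## 4 Storage Capacity of Trained MLPs

We consider two settings. In the first, the gate is learned with no reference to a random matrix. The second covers every polynomial width, including fact sets too large for a linear memory.

| Setting | Gate | Anchor $G_0$ | Radius $\omega$ | Size condition |
|---|---|---|---|---|
| I | $\sigma>0$ | $0$ | $\sqrt m$ | $m\ge5d/2$ and $FL\le cd^2$ |
| II | nonconstant | independent $\mathcal N(0,1)$ entries | $\sqrt d$ | $md\ge C(FL+d^2)$ |

### 4.1 Optimal Capacity Under Arbitrary Geometry

**Theorem 4.1 (Certified margin of smoothed embeddings).** In either setting, the following holds with probability at least $1-1/N$ over the smoothed embeddings and $G_0$. For all query distributions with $\varepsilon_{\rm attn}\le c\sqrt{d/F}$, all queries and values have norm at most $3$, and
$$\Gamma(G)\ge c_*\sqrt{d/F}\qquad\text{whenever }\|G-G_0\|\le3\omega.$$
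The constant $c_*>0$ does not change when $c$ is decreased or $C$ is increased.

See Appendices A.3 and A.4 for the proof. The certificate is a Hebbian sum over the random components of the embeddings. The learner never sees these components separately and does not need to, because the certificate appears only in the proof.

> **Key Result: Training stores facts at the optimal rate.**
>
> **Theorem 4.2.** In either setting, with probability at least $1-1/N$, the following hold whenever $\varepsilon_{\rm attn}\le c\sqrt{d/F}$.
>
> 1. Every approximately second-order stationary point of $\Phi$ has $R\le1/N$. So does every constrained local minimum as in Theorem 3.2(c).
> 2. Fix any $E$ and any sufficiently small step size. From Lebesgue-almost every initialization with $\Phi\le E$, gradient descent on $(A,G,B)$ converges to a point with $R\le1/N$.
> 3. From any initialization with $\Phi\le E$, perturbed gradient descent reaches $R\le1/N$ within $\operatorname{poly}(N,E)$ gradient steps, with probability at least $1-1/N$.

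See Appendix A.5 for the proof. The initialization $A=0$, $B=0$, $G=G_0$ has $\Phi=F\log V$.

In Setting I, a GLU of width $4d$ has $12d^2$ parameters and learns $\Omega(d^2/\log d)$ facts. In Setting II, $O(F\log F)$ parameters suffice for every polynomial $F\gtrsim d^2/\log d$.

Neither bound depends on the adversary's vectors. In comparison, if all $\bar k_i$ equal one unit vector, the key-crowding penalty of Garcia et al. (2026) has order $\sqrt m$, and it enters their parameter bound squared.

### 4.2 Bit Complexity

**Corollary 4.3 (A constant number of bits per weight).** Take clean queries and work on the event of Theorem 4.1. Train to a point as in Theorem 3.2(a), round $G-G_0$, train $(A,B)$ to a point as in Theorem 3.2(b), and round $A$ and $B$. With probability at least $1-1/N$ over the rounding, the resulting MLP stores every fact, and $A$, $B$ and $G-G_0$ are described by $O(md)$ bits in total.

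See Appendix A.6 for the rounding rule and the proof. The anchor $G_0$ is zero in Setting I and carries no information about the facts in Setting II.

When $md=\Theta(F\log F)$, this is optimal. Take $V=F$. By Markov's inequality, for most embeddings at least half of all bijections can be stored in this way. Distinct bijections need distinct descriptions, so $\Omega(\log F!)=\Omega(F\log F)$ bits are necessary.

### 4.3 SwiGLU, Bilinear, and Narrow MLPs

Theorem 4.2 needs a bounded gate and a width above $2d$. Both restrictions can be removed by penalizing activations. Let $G_0$ have independent $\mathcal N(0,1)$ entries. Define $\bar s_i=\mathbf 1+|\sigma(G_0k_i)|$ entrywise, and put $\omega'=c/(1+\sqrt{FL}/d)$. The objective is
$$\Phi'=\mathcal L+\lambda\left[\sum_i\Big\|\frac{\bar s_i\odot Ak_i}{\alpha}\Big\|_2^{2p}+\sum_{i,j}\Big\|\frac{\bar s_i\odot B^\top v_j}{\alpha}\Big\|_2^{2p}+\sum_i\Big\|\frac{(G-G_0)k_i}{\omega'}\Big\|_{2p}^{2p}\right].$$

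**Theorem 4.4.** Let $\sigma$ be real analytic, Lipschitz and not affine, as are SiLU and GELU. Alternatively, let $\sigma$ be the identity and $a<3$. Take smoothed embeddings, clean queries, and
$$m\ge C(FL/d+L^2).$$
With probability at least $1-1/N$, every point with $\nabla\Phi'=0$ and $\nabla^2\Phi'\succeq0$ has $R\le1/N$, and part 2 of Theorem 4.2 holds for $\Phi'$.

See Appendix A.7 for the proof. The identity gate gives the bilinear architecture of Garcia et al. (2026).

## 5 Training MLPs Inside Transformers

In the recall task of Garcia et al. (2026), an attention layer reads a context containing one key among distractors and passes a query to the MLP. Freeze this layer, and let $\mathcal Q_i$ be the distribution of its output on contexts containing key $i$. The cross-entropy of the decoded MLP output is then exactly $\mathcal L$.

> **Key Result: Attention noise does not lower the rate.**
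>
> **Corollary 5.1.** Under Theorem 4.2, suppose the attention layer has $\varepsilon_{\rm attn}\le c\sqrt{d/F}$. After the MLP is trained, for every fact, argmax decoding fails with probability at most $2/N$ over the context.

*Proof.* A failure at $q$ implies $1-\pi_{f(i)}(q)\ge1/2$. Apply Markov's inequality to $R\le1/N$. ∎

The MLP size does not depend on the number of contexts. Garcia et al. (2026) require $\varepsilon_{\rm attn}\lesssim\sqrt{d/(F\log F)}$, divided by a Lipschitz constant. Their guarantee covers every context, whereas ours excludes a $2/N$ fraction.

## 6 Discussion

We have shown that minimizing the cross-entropy produces fact-storing MLPs that are optimal in bits, insensitive to anisotropy, and usable behind noisy attention. A Hebbian memory certifies that training cannot stall, although the trained weights need not be Hebbian.

The results have limits. We use spectral or activation penalties to control the curvature of the loss, and we do not know whether ordinary weight decay suffices. Outside Setting I, the gate matrix stays near a random anchor, while $A$ and $B$ are learned from scratch. In Setting II its allowed motion is a constant fraction of $\|G_0\|$ only when $m=O(d)$. Our constants are large, depend on $\tau$, and do not predict the measured number of bits per parameter. Joint training of attention and of several MLP layers also remains open.

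## Appendix A: Theory

### A.1 Two Estimates for the Cross-Entropy

For a quantity $\varphi_{ij}(q)$, write
$$[\varphi]=\sum_i\mathbb E_{q\sim\mathcal Q_i}\sum_{j\ne f(i)}\pi_j(q)\,\varphi_{ij}(q),$$
so that $R=[1]$. The loss of one query is $\log(1+\sum_{j\ne f(i)}e^{-\gamma_{ij}})$, and the margins are linear in each of $A$ and $B$. Hence
$$D:=[\gamma]=-\langle A,\nabla_A\mathcal L\rangle=-\langle B,\nabla_B\mathcal L\rangle.$$
We have $\gamma_{ij}=\log(\pi_{f(i)}/\pi_j)\le\log(1/\pi_j)$. Also $x\log(1/x)\le tx+e^{-t}$ for all $x>0$. Taking $t=5L$ and summing over at most $N$ pairs gives
$$D\le5LR+N^{-4}.\tag{2}$$

Now fix an orthogonal projector $P$ and matrices $Q_r$ with $\|Q_r\|\le1$. Let $X\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries and rows $x_r$. Let $Y$ have rows $Q_rx_r$. Define the random direction $\delta$ by
$$\delta A=\alpha PX,\qquad\delta B^\top=\alpha PY,\qquad\delta G=0.\tag{3}$$

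**Lemma A.1.** Let queries and values have norm at most $3$. Suppose that for all $i,j,q$, with $s=\sigma(Gq)$,
$$\frac1m\sum_{r,r'}s_rP_{rr'}^2\langle w_{ij},Q_{r'}q\rangle\ge\Gamma,\qquad\|s\odot Aq\|\le12\alpha,\qquad\|s\odot B^\top w_{ij}\|\le12\alpha.$$
Then, for an absolute constant $C_1$,
$$\mathbb E\,\nabla^2\mathcal L(\delta,\delta)\le\big(C_1L-2\Gamma\sqrt{mL}\big)R.$$

*Proof.* Along the line with direction $\delta$, each margin equals $\gamma+t\gamma^{(1)}+t^2\gamma^{(2)}$. With $w=w_{ij}$,
$$\gamma^{(1)}=\langle\delta B^\top w,\ s\odot Aq\rangle+\langle s\odot B^\top w,\ \delta A\,q\rangle,\qquad\gamma^{(2)}=\sum_rs_r\langle\delta b_r,w\rangle\langle\delta a_r,q\rangle.$$
The Hessian of log-sum-exp is a variance under $\pi$, which is at most the second moment. The correct label contributes zero, since its margin against itself is zero. Therefore
$$\nabla^2\mathcal L(\delta,\delta)\le\big[(\gamma^{(1)})^2\big]-2\big[\gamma^{(2)}\big].$$

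The rows of $X$ are independent, so $\mathbb E\,\delta b_r\delta a_r^\top=(\alpha^2/m)\sum_{r'}P_{rr'}^2Q_{r'}$. This gives $\mathbb E\gamma^{(2)}\ge\alpha^2\Gamma=\Gamma\sqrt{mL}$.

The vectors $Xq$ and $Yw$ have independent centered coordinates, with variances at most $9/m$ and $36/m$. Applying $P$ preserves these bounds on their covariance matrices. Hence
$$\mathbb E(\gamma^{(1)})^2\le2\cdot\frac{45\alpha^2}{m}\,(12\alpha)^2=C_1L.\qquad∎$$

### A.2 Proof of Theorem 3.2

**Step 1: norm bounds in cases (a) and (b).** Let $u=\|A\|/\alpha$. Since $\alpha\sqrt d\le N$, we have $\|A\|_F\le Nu$. Pairing the gradient with $A$ and using (2) gives
$$2p\lambda\,\Omega(A/\alpha)\le D+N^{-5}u\le5LR+N^{-4}+N^{-5}u.$$
The left side is at least $2p\lambda u^{2p}$, and $R\le F$. If $u\ge1$, it follows that $u^{2p-1}\le N^4$. Since $2p-1\ge19L$, we get $u\le2$. The same argument applies to $B$. Thus
$$2p\lambda\big(\Omega(A/\alpha)+\Omega(B^\top/\alpha)\big)\le10LR+6N^{-4}.\tag{4}$$

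In case (a), let $u'=\|G-G_0\|/\omega$. The derivative of a margin in the direction $G-G_0$ has absolute value at most
$$\|B^\top w\|\,\|Aq\|\,\|(G-G_0)q\|\le216\,\alpha^2\omega u'\le216N^2u'.$$
Pairing the gradient with $G-G_0$ gives $2p\lambda(u')^{2p}\le217N^3u'$. Hence $(u')^{2p-1}\le N^7$ and $u'\le2$.

**Step 2: the perturbation.** In all three cases, the hypothesis now applies to $G$. Let $P$ project onto the orthogonal complement of the column spaces of $A$ and $B^\top$. Its rank is at least $m-2d$. Choose matrices $Q_r$ that attain the maximum in Definition 3.1 for this $P$. Since $|\sigma|\le1$, Lemma A.1 applies with $\Gamma=\Gamma(G)$. For large $C_0$ it gives
$$\mathbb E\,\nabla^2\mathcal L(\delta,\delta)\le-51LR.\tag{5}$$

**Step 3: cases (a) and (b).** Since $A^\top\delta A=0$,
$$(A+t\delta A)^\top(A+t\delta A)=\alpha^2\big(S+t^2X^\top PX\big),\qquad S=A^\top A/\alpha^2.$$
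The second derivative of $\Omega(A/\alpha)$ along $\delta$ is therefore $2p\operatorname{tr}(S^{p-1}X^\top PX)$. Since $\mathbb EX^\top PX\preceq I$, its expectation is at most
$$2p\operatorname{tr}S^{p-1}\le2p\big(d+\Omega(A/\alpha)\big).$$
The same bound holds for $B$, because $\mathbb EY^\top PY=m^{-1}\sum_rP_{rr}Q_rQ_r^\top\preceq I$. These two facts also give $\mathbb E\|\delta\|_2^2\le2\alpha^2d\le2N^2$.

Combining approximate second-order stationarity with (4) and (5),
$$-2N^{-4}\le\mathbb E\,\nabla^2\Phi(\delta,\delta)\le-41LR+6N^{-4}+4p\lambda d.$$
Since $p\le11L$ and $\lambda d\le N^{-2}$, we conclude that $R\le1/N$.

**Step 4: case (c).** For each realization of $\delta$, let $\beta_A=\|PX\|^2$ and $\beta_B=\|PY\|^2$. Consider the curve
$$A(t)=\sqrt{1-\beta_At^2}\,A+t\,\delta A,\qquad B(t)=\sqrt{1-\beta_Bt^2}\,B+t\,\delta B.$$
It is feasible for small $|t|$, because $A^\top\delta A=0$ and $B\,\delta B^\top=0$. Local minimality gives
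$$\nabla^2\mathcal L(\delta,\delta)+(\beta_A+\beta_B)D\ge0.$$

The hypothesis $\Gamma(G)>0$ forces $m>2d$, since otherwise $P=0$ is allowed in Definition 3.1. The standard Gaussian norm bound then gives $\mathbb E\|X\|^2\le(1+\sqrt{d/m})^2+1/m\le5$. Adding a suitable independent centered Gaussian matrix to $Y$ produces a copy of $X$, so $\mathbb E\|Y\|^2\le5$ by Jensen's inequality.

Taking expectations and using (2) and (5) yields $0\le-LR+10N^{-4}$. Hence $R\le1/N$. ∎

### A.3 Hebbian Certificates

Write $\nu=\sqrt{FL}/d$.

**Lemma A.2.** For smoothed embeddings, each of the statements (a) and (b) holds with probability at least $1-N^{-2}$. In each, all keys and values have norm at most $5/2$, and there are matrices $H_1,\dots,H_m$ with $\|H_r\|\le9\sqrt{F/d}$. We write $y_r^{ij}=\langle w_{ij},H_rk_i\rangle$.

(a) If $\nu$ is a sufficiently small constant, the $H_r$ can be chosen equal, with $y_r^{ij}\ge\tau^2/4$.

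(b) Let $\sigma$, $m$ and $G_0$ be as in Theorem 4.4. Then the $H_r$ can be chosen so that
$$\|y^{ij}\|_\infty\le C_2(1+\nu),\qquad\frac1m\big\langle\sigma(G_0k_i),y^{ij}\big\rangle\ge c_2,$$
where $c_2,C_2>0$ depend only on $\sigma,\tau,a$.

*Proof.* We use $O(N^2)$ estimates, each failing with probability at most $N^{-10}$. Since $L=O(\log d)$, a failure probability $e^{-cd}$ is also small enough. Constants in this proof depend only on $\sigma,\tau,a$.

**Step 1: a weighted Hebbian sum.** Put $\tau'=\tau/\sqrt2$ and write
$$k_t=\bar k_t+\tau'(\xi_t+\xi_t'),\qquad v_j=\bar v_j+\tau\zeta_j,$$
where all $\xi_t,\xi'_t,\zeta_j$ are independent $\mathcal N(0,I/d)$ vectors. The norm bounds on keys and values follow from Gaussian concentration. For weights $h_{rt}\in[-1,1]$ that depend only on $G_0$ and $\xi'_t$, set
$$H_r=\sum_{t=1}^Fh_{rt}\,\zeta_{f(t)}\,\xi_t^\top.$$

If $M$ is fixed and $\Xi$ has $d$ columns and independent $\mathcal N(0,1/d)$ entries, then
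$$\|M\Xi\|\le\|M\|_F/\sqrt d+2\|M\|\tag{6}$$
with probability at least $1-e^{-d/2}$. This follows from $\mathbb E\|M\Xi\|\le\|M\|_F/\sqrt d+\|M\|$ (Halko et al., 2011, Proposition 10.1) and Gaussian concentration.

Let $Z$ have rows $\zeta_{f(t)}$. It is the product of the incidence matrix of $f$ and a Gaussian matrix. The incidence matrix has Frobenius norm $\sqrt F$ and operator norm at most $\sqrt{F/d}$, so (6) gives $\|Z\|\le3\sqrt{F/d}$. Apply (6) again with $M=Z^\top\operatorname{diag}(h_{r1},\dots,h_{rF})$, which has rank at most $d$. This gives $\|H_r\|\le9\sqrt{F/d}$.

**Step 2: signal and cross-talk.** We have $y_r^{ij}=h_{ri}\mu_{ij}+e_r^{ij}$, where
$$\mu_{ij}=\langle w_{ij},\zeta_{f(i)}\rangle\langle\xi_i,k_i\rangle,\qquad e_r^{ij}=\sum_{t\ne i}h_{rt}\langle w_{ij},\zeta_{f(t)}\rangle\langle\xi_t,k_i\rangle.$$
The two factors of $\mu_{ij}$ equal $\tau$ and $\tau'$ up to $O(\sqrt{L/d})$. So $\mu_{ij}\in[\tau^2/2,1]$.

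Condition on everything except $(\xi_t)_{t\ne i}$, and let $u\in\mathbb R^m$ be determined by the conditioning. Then $\langle u,e^{ij}\rangle$ is a centered Gaussian with variance at most
$$\frac{\|k_i\|^2}{d}\,\|Zw_{ij}\|^2\,\max_{t\ne i}\Big(\sum_ru_rh_{rt}\Big)^2.$$
Consequently,
$$|\langle u,e^{ij}\rangle|\le C\nu\max_{t\ne i}\Big|\sum_ru_rh_{rt}\Big|.\tag{7}$$
Taking coordinate vectors for $u$ gives $|e_r^{ij}|\le C\nu$. This proves the first bound in (b). With $h_{rt}=1$, it proves (a).

**Step 3: the weights for (b).** Fix an integer $n\ge1$ with $n>a-2$, taking $n=1$ for the identity gate. Let $z,z'$ be independent standard Gaussians.

The function $z\mapsto\mathbb E_{z'}\sigma(\tau'z+\tau'z')$ is not a polynomial of degree less than $n$. For the identity this is clear. In the other case the function is Lipschitz, so it could be a polynomial only by being affine. Gaussian smoothing is injective on Lipschitz functions and fixes affine ones, so $\sigma$ would then be affine.

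By the Hahn–Banach theorem in Gaussian $L^1$, there is a measurable $\chi:\mathbb R\to[-1,1]$, orthogonal to all polynomials of degree less than $n$, such that
$$U(x):=\mathbb E\big[\chi(z)\,\sigma(x+\tau'z+\tau'z')\big]\quad\text{satisfies}\quad U(0)\ne0.$$
The function $U$ is Lipschitz. So $\mathbb E|U(\beta z)|$ is continuous and positive for $\beta\in[0,1]$, and has a minimum $c_3>0$ there.

Let $o_t$ be the unit vector along the component of $\xi'_t$ orthogonal to $\bar k_t$. With $g_r^0$ the rows of $G_0$, define
$$h_t(g)=\operatorname{sign}\big(U(\langle g,\bar k_t\rangle)\big)\,\chi(\langle g,o_t\rangle),\qquad h_{rt}=h_t(g_r^0).$$

**Step 4: the weights separate the facts.** Let $\kappa_{it}=\mathbb E_g[h_t(g)\sigma(\langle g,k_i\rangle)]$, where $g\sim\mathcal N(0,I)$.

Take first $t=i$. Let $o'_i$ be the unit vector along the component of $\xi_i$ orthogonal to $\bar k_i$ and $o_i$. Then $k_i$ is within $O(\sqrt{L/d})$ of $\bar k_i+\tau'o_i+\tau'o'_i$. With this vector in place of $k_i$, the expectation equals $\mathbb E|U(\|\bar k_i\|z)|$. Since $\sigma$ is Lipschitz,
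$$\kappa_{ii}\ge c_3-C\sqrt{L/d}.$$

Now take $t\ne i$. Decompose $k_i=k^\parallel+\epsilon\,o_t+k^\perp$, with $k^\parallel$ in the span of $\bar k_t$ and $k^\perp$ orthogonal to $\bar k_t$ and $o_t$. The vector $o_t$ is independent of $k_i$ and uniform on a sphere of dimension at least $d-2$, so $|\epsilon|\le C\sqrt{L/d}$. Given $o_t$, the vector $k^\perp$ is Gaussian with variance $\tau^2/d$ in each of at least $d-2$ directions, so $\|k^\perp\|\ge\tau/2$.

The variables $\langle g,\bar k_t\rangle$, $z=\langle g,o_t\rangle$ and $\langle g,k^\perp\rangle$ are independent. Averaging over the last one replaces $\sigma$ by a Gaussian smoothing $\tilde\sigma$ with $|\tilde\sigma^{(n)}|\le C$. Expand $\tilde\sigma(\langle g,k^\parallel\rangle+\epsilon z)$ in $z$ by Taylor's theorem. The terms of degree less than $n$ are orthogonal to $\chi$, and the remainder is at most $C|\epsilon z|^n$. Hence
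$$|\kappa_{it}|\le C(L/d)^{n/2}.$$

**Step 5: conclusion.** Let $\hat\kappa_{it}=m^{-1}\sum_rh_{rt}\sigma(\langle g^0_r,k_i\rangle)$. Given all $\xi_t$ and $\xi'_t$, its summands are independent and sub-Gaussian. So $|\hat\kappa_{it}-\kappa_{it}|\le C\sqrt{L/m}$.

Apply (7) with $u=\sigma(G_0k_i)/m$. Using $m\ge L^2$ and large $d$,
$$\frac1m\big\langle\sigma(G_0k_i),y^{ij}\big\rangle\ge\frac{c_3\tau^2}{4}-C\nu\Big(\sqrt{L/m}+(L/d)^{n/2}\Big).$$
Since $md\ge FL$, we have $\nu\sqrt{L/m}\le\sqrt{L/d}$. Also $\nu(L/d)^{n/2}\le L^{(n+1)/2}d^{(a-2-n)/2}$. Both bounds tend to zero, which proves (b) with $c_2=c_3\tau^2/8$. ∎

### A.4 Proof of Theorem 4.1

Fix $G$ with $\|G-G_0\|\le3\omega$, a projector $P$ of rank at least $m-2d$, and a triple $(i,j,q)$. Then $\|q\|\le5/2+\varepsilon_{\rm attn}\le3$. Write $s=\sigma(Gq)$ and $y=y^{ij}$. We first show that
$$T:=\frac1m\sum_{r,r'}s_rP_{rr'}^2\,y_{r'}\ge c_4\tag{8}$$
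for a constant $c_4>0$.

**Setting I.** Use Lemma A.2(a). The entries of $y$ are equal and $\sum_{r'}P_{rr'}^2=P_{rr}$, so
$$T\ge\frac{\tau^2}{4m}\sum_rs_rP_{rr}.$$
Since $\|Gq\|^2\le81m$, at most $m/10$ neurons have $|\langle g_r,q\rangle|>29$. We have $0\le P_{rr}\le1$ and $\operatorname{tr}P\ge m/5$, so the other neurons carry at least $m/10$ of the trace. All gates are positive. Hence (8) holds with $c_4=(\tau^2/40)\min_{|z|\le29}\sigma(z)$.

**Setting II.** A bounded nonconstant gate is not affine, so Lemma A.2(b) applies. Except with probability $e^{-m/2}$, we also have $\|G_0\|\le3\sqrt m$. Then
$$\|s-\sigma(G_0k_i)\|_2\le9\sqrt d+3\sqrt m\,\varepsilon_{\rm attn}.$$
The absolute values of the entries of $I-(P_{rr'}^2)_{r,r'}$ sum to
$$\sum_r(1-P_{rr}^2)+\sum_r(P_{rr}-P_{rr}^2)\le3\sum_r(1-P_{rr})\le6d.$$
Using $|s_r|\le1$, we obtain
$$T\ge c_2-C_2(1+\nu)\Big(9\sqrt{d/m}+3\varepsilon_{\rm attn}+6d/m\Big).$$
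The size condition gives $(1+\nu)\sqrt{d/m}\le2/\sqrt C$. The noise condition gives $(1+\nu)\varepsilon_{\rm attn}\le c(1+\sqrt{L/d})$. For large $C$ and small $c$, (8) holds with $c_4=c_2/2$.

**Both settings.** Put $Q_r=H_r/(9\sqrt{F/d})$. Replacing $k_i$ by $q$ changes each $\langle w_{ij},Q_rk_i\rangle$ by at most $6\varepsilon_{\rm attn}$, and $\sum_{r,r'}|s_r|P_{rr'}^2\le m$. Thus, for small $c$,
$$\Gamma(G)\ge\frac{c_4}{9}\sqrt{d/F}-6\varepsilon_{\rm attn}\ge\frac{c_4}{18}\sqrt{d/F}.\qquad∎$$

### A.5 Proof of Theorem 4.2

**Part 1.** Theorem 4.1 gives $m\Gamma(G)^2\ge c_*^2\,md/F$. This is at least $C_0L$ when $c$ is small in Setting I or $C$ is large in Setting II. Apply Theorem 3.2.

For the other parts we use three published results.

- If the gradient is $\ell$-Lipschitz and the step size is below $1/\ell$, gradient descent iterates that remain in a compact set on which the function is analytic converge to a critical point (Absil et al., 2005).
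- For a $C^2$ function with $\ell$-Lipschitz gradient and such a step size, the initial points whose iterates converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019).
- Suppose also that the Hessian is $\rho$-Lipschitz, the initial optimality gap is at most $\Delta$, and $\epsilon\le\ell^2/\rho$. Then, with probability $1-\beta$, perturbed gradient descent outputs a point with gradient norm at most $\epsilon$ and Hessian at least $-\sqrt{\rho\epsilon}\,I$. It takes $\ell\Delta\epsilon^{-2}$ steps, up to a factor polylogarithmic in this quantity, the dimension and $1/\beta$ (Jin et al., 2017).

The objective $\Phi$ is analytic, nonnegative and coercive. Let $\vartheta$ be smooth and nondecreasing, equal to the identity up to $E+2$ and constant beyond $E+3$. Put $\tilde\Phi=\vartheta\circ\Phi$.

On $\{\Phi\le E+3\}$, each $\Omega$ term in (1) is at most $(E+3)N^3$. The first three derivatives of $\Omega$ at $X$ are at most $\operatorname{poly}(p,d)(1+\Omega(X))$. Those of $\mathcal L$ are at most polynomial in $N$ and the weight norms. Hence $\tilde\Phi$ has a globally Lipschitz gradient and Hessian, with constants $1\le\ell,\rho\le\operatorname{poly}(N,E)$.

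**Part 2.** With a step size below $1/\ell$, gradient descent decreases $\tilde\Phi$. It therefore stays in $\{\Phi\le E\}$, where it coincides with gradient descent on $\Phi$. By the first two results, for almost every initialization it converges to a critical point with positive semidefinite Hessian. Part 1 applies to the limit.

**Part 3.** Apply the third result to $\tilde\Phi$ with $\epsilon=N^{-12}/\rho$ and $\beta=1/N$. That algorithm perturbs only at points of small gradient. It returns the unperturbed point unless the objective later drops below its value there. For our $\epsilon$, one perturbation raises the objective by less than $1$. All iterates thus remain in $\{\Phi\le E+1\}$, where $\tilde\Phi$ and $\Phi$ agree. The output is approximately second-order stationary for $\Phi$, and part 1 applies. ∎

### A.6 Proof of Corollary 4.3

Let $h>0$ be a small absolute constant. To round an $m\times d$ matrix *at scale* $\beta$, replace each entry by one of its two neighbors in $(h\beta/\sqrt m)\mathbb Z$, independently and without bias. Since $m\ge d$, the error has operator norm at most $Ch\beta\le\beta$, except with probability $2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5).

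Round $G-G_0$ at scale $\omega$. Its norm becomes at most $3\omega$, so Theorem 3.2(b) applies. After training, all margins are at least $L/2$ and $\|A\|,\|B\|\le2\alpha$.

Next round $A$ at scale $\alpha$. The change in $\gamma_{ij}(k_i)$ is a sum of independent centered terms. Their squared ranges add up to at most
$$\|B^\top w_{ij}\|^2\,\|k_i\|^2\,h^2\alpha^2/m\le Ch^2L.$$
By Hoeffding's inequality, the change exceeds $L/8$ with probability at most $2e^{-cL/h^2}\le N^{-3}$. The rounded $A$ has norm at most $3\alpha$, so the same estimate holds when we then round $B^\top$ at scale $\alpha$. A union bound leaves every margin at least $L/4$.

Each rounded matrix has norm at most $3\beta$, where $\beta$ is its scale. In grid units its entries are integers whose squares sum to at most $9md/h^2$. Their absolute values therefore sum to at most $3md/h$. A signed unary code uses at most $(2+3/h)md$ bits per matrix. ∎

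### A.7 Proof of Theorem 4.4

Work on the event of Lemma A.2(b). Since $\sigma$ is Lipschitz, Gaussian concentration lets us also assume that $\|\bar s_i\|_2^2\le Cm$ and $\|\bar s_i\|_\infty^2\le CL$ for all $i$. Fix a point with $\nabla\Phi'=0$ and $\nabla^2\Phi'\succeq0$. Call the three sums in the penalty $\Omega_A$, $\Omega_B$ and $\Omega_G$.

**Norm bounds.** Pairing the gradient with $A$ and with $B$ gives $2p\lambda\Omega_A=2p\lambda\Omega_B=D$. By (2), both sums are at most $N^4$. Hence
$$\|\bar s_i\odot Ak_i\|\le2\alpha,\qquad\|\bar s_i\odot B^\top v_j\|\le2\alpha.$$

Let $u'=\max_i\|(G-G_0)k_i\|_\infty/\omega'$. The entries of $\bar s_i$ are at least $1$, so pairing the gradient with $G-G_0$ gives $2p\lambda(u')^{2p}\le CF\alpha^2u'$. Thus $u'\le2$.

Every gate is therefore within $C\omega'$ of its value at $G_0$. For small $c$, this has two consequences. First, $|\sigma(Gk_i)|\le\bar s_i$ entrywise. Second,
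$$\frac1m\big\langle\sigma(Gk_i),y^{ij}\big\rangle\ge c_2-C\omega'C_2(1+\nu)\ge c_2/2.$$
So Lemma A.1 applies with $P=I$, $Q_r=H_r/(9\sqrt{F/d})$ and $\Gamma=(c_2/18)\sqrt{d/F}$.

**Curvature of the penalty.** The direction (3) leaves $\Omega_G$ unchanged. Each of the at most $2N$ terms of $\Omega_A+\Omega_B$ takes the form $\|u+te\|^{2p}$. Here $e$ has independent centered coordinates, the $r$-th with variance at most $9\bar s_{ir}^2/m$. The second derivative at $t=0$ is
$$2p\|u\|^{2p-2}\|e\|^2+2p(2p-2)\|u\|^{2p-4}\langle u,e\rangle^2.$$
Its expectation is at most $Cp\|u\|^{2p-2}(1+pL/m)$. Since $m\ge L^2$, this is at most $Cp(1+\|u\|^{2p})$. Summing, multiplying by $\lambda$ and using (2), the penalty contributes at most $C(LR+LN^{-2})$.

**Conclusion.** For a constant $C_3$ that depends only on $\sigma,\tau,a$,
$$0\le\mathbb E\,\nabla^2\Phi'(\delta,\delta)\le\Big(C_3L-\frac{c_2}{9}\sqrt{mdL/F}\Big)R+C_3LN^{-2}.$$
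When $md/(FL)$ is a sufficiently large constant, the bracket is at most $-L$. Then $R\le C_3N^{-2}\le1/N$.

Finally, Definition 2.1 forces $F,V\ge d$, so the keys and the values each span $\mathbb R^d$ almost surely. Hence $\Phi'$ is coercive as well as analytic. The truncation argument for part 2 in Appendix A.5 applies to it, and gives the claim about gradient descent. ∎
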